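\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts}
\usepackage{amsthm}
\usepackage{array}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A Short Proof of Jiang's Packet Delay Bound for FIFO Systems in Network Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Network calculus bounds delay in terms of an arrival curve and a service curve. For a lossless FIFO system whose input and output are counted in whole packets, Jiang recently refined the classical bound by taking the length of the delayed packet into account. His proof, like its closest predecessor, first rewrites each curve as a constraint on pairs of packets. We prove the same theorem, for arbitrary arrival and service curves, without rewriting either curve. A waiting packet keeps the cumulative output at least its own length below the level reached by the input on its arrival, and carrying this gap through the textbook delay argument gives the bound in one chain of inequalities. The chain also yields the rate-latency case without computing a pseudo-inverse, and recovers the bound of Mohammadpour, Stai and Le Boudec for a FIFO element with known transmission rate.
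\end{abstract}

\section{Introduction}

In network calculus, traffic is described by an arrival curve $\alpha$ and service by a service curve $\beta$ \cite{Chang00,NetCal}. The vertical deviation between the two curves bounds the backlog, and the horizontal deviation bounds the virtual delay. Neither bound involves packet lengths. For a lossless FIFO system whose input and output are counted in whole packets, Jiang \cite[Theorem 2]{Jiang26} proved that a packet of length $l$ is delayed by at most
\begin{equation}\label{eq-H}
H(l) \equiv \sup_{v \ge 0}\{\beta^{\uparrow}(v) - \alpha^{\downarrow}(v+l)\},
\end{equation}
where the arrows denote pseudo-inverses. The bound has since been applied to the traffic specifications of time-sensitive networking \cite{JiangTSN}.

The derivations we know of all pass through a max-plus, packet-level description of the system. In \cite{Jiang26}, the arrival curve is turned into a lower bound on the spacing of any two packets, and the service curve into an upper bound on a departure time in terms of the arrival time of a suitable packet. The two are then matched through the total length of the intervening packets. A footnote there obtains the same conversions from results in \cite{Chang00}. The closest earlier argument is due to Mohammadpour, Stai and Le Boudec \cite{Ehsan19}, who use the same two conversions for an element with known transmission rate, and who extend their result in \cite{Ehsan23}.

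We show that both conversions can be omitted. If a packet of length $l$ arrives before time $u$ and departs at time $d$, the cumulative input $A$ and output $A^{*}$ satisfy, for a suitable $s$,
$$
l \le A(u) - A^{*}(d) \le \alpha(u-s) - \beta(d-s),
$$
and the term $v=\beta(d-s)$ of (\ref{eq-H}) is then at least $d-u$. The second inequality is standard. It is the step by which the classical bounds are proved in \cite[Theorems 1.4.1 and 1.4.2]{NetCal}, and it is also the usual route to delay bounds in stochastic network calculus \cite{SNC}. The classical delay proof uses only that the middle term is positive. Our contribution is to observe that keeping its size proves Jiang's theorem in full.

Section \ref{sec-2} gives the model. Section \ref{sec-3}, which the main proof does not need, shows that the maximum packet delay and the maximum virtual delay coincide in this model. The bound is proved, and specialized to rate-latency service, in Section \ref{sec-4}. Section \ref{sec-5} treats the element of \cite{Ehsan19} as a case study and compares the proofs, and Section \ref{sec-6} concludes.

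\section{System Model and the Classical Delay Bound}\label{sec-2}

\subsection{The System}\label{sec-2-1}

We use the model of \cite{Jiang26}. Packets $n=1,2,\dots$, possibly from several flows, are numbered in order of arrival. Packet $n$ has length $l(n)>0$, arrival time $a(n) \ge 0$ and departure time $d(n) \ge a(n)$. No packet is lost, and the system is FIFO, i.e., $d(1) \le d(2) \le \cdots$. A packet is counted as a whole when its last bit passes, so the cumulative input and output are
$$
A(t) = \sum_{k:\, a(k)<t} l(k), \qquad A^{*}(t) = \sum_{k:\, d(k)<t} l(k).
$$
For $u>a(n)$, all of the packets $1,\dots,n$ are counted in $A(u)$, while only packets $1,\dots,n-1$ can be counted in $A^{*}(d(n))$. Hence
\begin{equation}\label{eq-gap}
A(u) - A^{*}(d(n)) \ge l(n), \quad \forall u > a(n).
\end{equation}

Let $\alpha$ and $\beta$ be non-negative and non-decreasing, with $\beta(0)=0$. No continuity is assumed. They are an arrival curve and a service curve, respectively, if
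\begin{align}
A(t) - A(s) &\le \alpha(t-s), \quad \forall\, 0 \le s \le t, \label{eq-ac}\\
A^{*}(t) &\ge \inf_{0 \le s \le t}\{A(s) + \beta(t-s)\}, \quad \forall t \ge 0. \label{eq-sc}
\end{align}
As in \cite{Jiang26,Ehsan19}, we use (\ref{eq-sc}) with the infimum attained: for some $s \in [0,d(n)]$,
\begin{equation}\label{eq-s}
A^{*}(d(n)) \ge A(s) + \beta(d(n)-s).
\end{equation}
Those papers take this form as given; here is why it holds. By (\ref{eq-gap}), the terms with $s>a(n)$ exceed the infimum by at least $l(n)$. Moving any other $s$ to the first arrival instant in $[s,a(n)]$ keeps $A(s)$ and does not increase $\beta(d(n)-s)$, so the infimum is a minimum over at most $n$ points.

\subsection{Delays, Pseudo-Inverses, and the Classical Bound}

Packet $n$ has delay $D(n)=d(n)-a(n)$, and the virtual delay at time $t$ is
$$
\tilde{D}(t) = \inf\{\tau \ge 0: A(t) \le A^{*}(t+\tau)\}.
$$
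The classical bound \cite[Theorem 1.4.2]{NetCal}, quoted only for comparison, is
$$
\tilde{D}(t) \le h(\alpha,\beta) \equiv \sup_{x \ge 0}\inf\{\tau \ge 0: \alpha(x) \le \beta(x+\tau)\}.
$$

The pseudo-inverses \cite{JL17} of a non-decreasing function $f$ are
\begin{align*}
f^{\downarrow}(y) &= \inf\{x \ge 0: f(x) \ge y\}, \\
f^{\uparrow}(y) &= \inf\{x \ge 0: f(x) > y\},
\end{align*}
with $\inf\emptyset=\infty$. Two properties are read off the definitions:
\begin{enumerate}
\item[(P1)] $f(x) \ge y$ implies $f^{\downarrow}(y) \le x$;
\item[(P2)] $f^{\uparrow}(f(x)) \ge x$, because $f(x')>f(x)$ forces $x'>x$.
\end{enumerate}
To avoid $\infty-\infty$, values of $v$ with $\alpha^{\downarrow}(v+l)=\infty$ are left out of (\ref{eq-H}). Leaving them out cannot weaken the bound.

\section{Maximum Packet Delay and Maximum Virtual Delay}\label{sec-3}

Put $D^{max}=\sup_{n} D(n)$ and $\tilde{D}^{max}=\sup_{t \ge 0}\tilde{D}(t)$. The inequality $D^{max} \le \tilde{D}^{max}$ is \cite[Theorem 1]{Jiang26}. It follows from (\ref{eq-gap}) alone, and its converse holds as well.

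\begin{theorem}\label{th-0}
For a lossless FIFO system whose input and output are counted in whole packets, $D^{max}=\tilde{D}^{max}$.
\end{theorem}

\begin{proof}
Let $u>a(n)$. By (\ref{eq-gap}), $A^{*}$ is still below $A(u)$ at time $d(n)$, so $\tilde{D}(u) \ge d(n)-u$. Letting $u \downarrow a(n)$ gives $\tilde{D}^{max} \ge D(n)$. Conversely, suppose $D^{max}<\infty$. A packet that arrives before $t$ departs before $t+D^{max}$, so $A(t) \le A^{*}(t+D^{max})$ and $\tilde{D}(t) \le D^{max}$.
\end{proof}

Thus, in this model, an improvement on $h(\alpha,\beta)$ does not come from a difference between the two maxima. It comes from the size of the gap in (\ref{eq-gap}), which the proof above does not use.

\section{Proving the Packet Delay Bound}\label{sec-4}

\subsection{The Bound and Its Proof}

The following is the main theorem of \cite{Jiang26}, with the same hypotheses and conclusion.

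\begin{theorem}[Jiang]\label{th-1}
Consider a lossless FIFO system whose input and output are counted in whole packets, with arrival curve $\alpha$ and service curve $\beta$. Every packet $n$ satisfies
$$
D(n) \le H(l(n)) = \sup_{v \ge 0}\{\beta^{\uparrow}(v) - \alpha^{\downarrow}(v+l(n))\}.
$$
\end{theorem}

\begin{proof}
Write $d=d(n)$ and $l=l(n)$, take $s$ as in (\ref{eq-s}), and let $u>a(n)$. Then $s<u$, since $A(s) \le A^{*}(d) < A(u)$. By (\ref{eq-gap}), (\ref{eq-s}) and (\ref{eq-ac}), in this order,
\begin{align}
l &\le A(u) - A^{*}(d) \nonumber\\
  &\le A(u) - A(s) - \beta(d-s) \nonumber\\
  &\le \alpha(u-s) - \beta(d-s). \label{eq-chain}
\end{align}
Choose $v=\beta(d-s)$. Then $\alpha^{\downarrow}(v+l) \le u-s$ by (P1), and $\beta^{\uparrow}(v) \ge d-s$ by (P2). Subtracting gives $d-u \le H(l)$. Now let $u \downarrow a(n)$.
\end{proof}

Since $H$ is non-increasing, Theorems \ref{th-0} and \ref{th-1} give the uniform bound of \cite[Corollary 3]{Jiang26}, now for both kinds of delay.

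\begin{corollary}\label{cor-1}
If, in the system of Theorem \ref{th-1}, all packets have length at least $l^{min}>0$, then $D^{max}=\tilde{D}^{max} \le H(l^{min})$.
\end{corollary}

This is consistent with the tightness of the classical bound \cite[Theorem 1.4.4]{NetCal}, whose extremal system is not required to move data in whole packets.

\vspace{6pt}
\noindent \textbf{Remark 1:} {\em The proof has a geometric reading. A waiting packet occupies a rectangle of height $l$ and width $d-u$ between $A$ and $A^{*}$. By (\ref{eq-chain}), a translate of that rectangle fits between $\alpha$ and $\beta$. The classical backlog and delay arguments do the same for a vertical and a horizontal segment.}

\subsection{Exemplification}

For a particular service curve, one can substitute directly into (\ref{eq-chain}), and no pseudo-inverse has to be computed.

\begin{proposition}\label{prop-1}
In the system of Theorem \ref{th-1}, let $\beta(t)=R\max\{t-T,0\}$ with $R>0$ and $T \ge 0$. Then
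\begin{equation}\label{eq-rl}
D(n) \le \Delta - \frac{l(n)}{R}, \quad
\Delta \equiv T + \sup_{x \ge 0}\left\{\frac{\alpha(x)}{R} - x\right\}.
\end{equation}
\end{proposition}

\begin{proof}
By the definition of $\Delta$, $\alpha(u-s) \le R(u-s+\Delta-T)$. Also $\beta(d-s) \ge R(d-s-T)$. So (\ref{eq-chain}) gives $l \le R(u-d+\Delta)$, and we let $u \downarrow a(n)$.
\end{proof}

Here $\Delta$ is the classical bound for rate-latency service. For $\alpha(t)=\rho t+\sigma$ with $\rho \le R$, it equals $T+\sigma/R$, and (\ref{eq-rl}) becomes
$$
D(n) \le T + \frac{\sigma - l(n)}{R},
$$
which is \cite[Proposition 1]{Jiang26}.

\section{Case Study}\label{sec-5}

We now apply the argument to the element studied in \cite{Ehsan19}, so that it can be compared with both earlier proofs.

\subsection{The Case}

Whole packets arrive at a lossless FIFO queue. Packet $n$ is selected at a time $q(n) \ge a(n)$ and is then sent at rate $c$ without interruption, so $d(n)=q(n)+l(n)/c$. Unlike in Section \ref{sec-2}, the output $A^{*}$ to which the service curve refers is counted bit by bit.

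No bit of packet $n$, or of a later packet, leaves before $q(n)$. Hence (\ref{eq-gap}) holds with $q(n)$ in place of $d(n)$. The derivations of (\ref{eq-s}), Theorem \ref{th-1} and Proposition \ref{prop-1} use nothing about $A^{*}$ except (\ref{eq-gap}) and (\ref{eq-sc}), so they now bound $q(n)-a(n)$. Adding the transmission time gives $D(n) \le H(l(n))+l(n)/c$ and, for rate-latency service,
$$
D(n) \le \Delta - l(n)\left(\frac{1}{R} - \frac{1}{c}\right).
$$
The last inequality is \cite[Theorem 1]{Ehsan19}. More general service curves are treated for this element in \cite{Ehsan23}, and we do not claim either bound as new.

\subsection{Related Proofs}

Starting from an attained infimum as in (\ref{eq-s}), the proof in \cite{Jiang26} locates $s$ among the arrival times to select a packet $m$. With $L(m,n)=\sum_{k=m}^{n-1} l(k)$, it establishes separately
\begin{align}
a(n) &\ge a(m) + \alpha^{\downarrow}(L(m,n)+l(n)), \label{eq-old1}\\
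d(n) &\le a(m) + \beta^{\uparrow}(L(m,n)), \label{eq-old2}
\end{align}
and then takes $v=L(m,n)$. In \cite{Ehsan19}, the counterpart of (\ref{eq-old2}) comes from Lemma 1 there, which includes an argument excluding $m>n$. The counterpart of (\ref{eq-old1}) is quoted from \cite[Theorem 1]{LB18}.

\subsection{Comparison}

Table \ref{tb-cmp} lists what each proof requires. The saving comes from choosing $v$ as a value of $\beta$ instead of a sum of packet lengths. The service-side estimate then reduces to (P2), and $A(s)$ never has to be evaluated.

\begin{table}[th!]
\caption{Ingredients of the three proofs}\label{tb-cmp}
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Ingredient & \cite{Ehsan19} & \cite{Jiang26} & Here \\ \hline\hline
Attained infimum (\ref{eq-s}) & assumed & cited & proved \\ \hline
Sums of lengths from $m$ to $n$ & used & used & not needed \\ \hline
Packet form of $\alpha$, as in (\ref{eq-old1}) & cited & proved & not needed \\ \hline
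Packet form of $\beta$, as in (\ref{eq-old2}) & proved & proved & not needed \\ \hline
\end{tabular}
\end{table}

In fact, once (\ref{eq-gap}) and (\ref{eq-s}) are granted, the proof of Theorem \ref{th-1} makes no use of packets. It therefore also applies to fluid traffic, for which (\ref{eq-old1}) and (\ref{eq-old2}) have no meaning.

\vspace{6pt}
\noindent \textbf{Remark 2:} {\em Let $A$ be any non-decreasing function satisfying (\ref{eq-ac}), and suppose $A^{*}(d) \ge A(s)+\beta(d-s)$ for some $s \in [0,d]$. By the same proof, $A(u)-A^{*}(d) \ge l > 0$ implies $d-u \le H(l)$.}

\section{Conclusion}\label{sec-6}

We proved Jiang's packet delay bound directly from the definitions, for lossless FIFO systems counted in whole packets and for arbitrary arrival and service curves. The proof is the classical delay argument with the length of the waiting packet retained, and it needs no packet-level form of either curve. The same inequality gives the rate-latency bound and the bound for a FIFO element with known transmission rate. We also showed that, when input and output are counted in whole packets, the maximum packet delay equals the maximum virtual delay, so the bound for the minimum packet length applies to both.

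\end{document}
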